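\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Asymptotic distribution of low-rank pre-smoothing\\ with many responses and no eigengap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-rank pre-smoothing (LRPS) projects the responses of a regression onto their $k$ leading principal components before applying least squares. It is intended for problems with many responses, but its limit distribution has been studied only in fixed dimension. We prove a central limit theorem for LRPS in which the numbers of responses and covariates, the rank of the coefficient matrix and $k$ may all be proportional to the sample size. In this regime no eigengap is needed: the theorem covers all but an arbitrarily small fraction of the possible values of $k$. The errors may have dependent coordinates, subject to a moment condition of order $4+\epsilon$. The centring, mean and covariance are explicit, and the population eigenprojection is replaced by a soft filter. The theorem also covers separated eigenvalues. In fixed dimension we recover a term that is missing from the published asymptotic covariance.

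\bigskip
\noindent{\bf\em Keywords}: central limit theorem; low-rank approximation; multi-response model; pre-smoothing; random matrices
\end{abstract}

\section{Introduction}

Regression problems in genomics and environmental monitoring often have about as many responses as observations. Ordinary least squares (OLS) is then noisy, and it is natural to pool information across responses. Tian, Gibberd, Nunes and Roy \cite{TGNR} proposed to replace the response matrix by its best rank-$k$ approximation before running OLS, a method they call \emph{low-rank pre-smoothing} (LRPS).

Their main theorem states that, with $p$ covariates and $q$ responses held fixed, LRPS is asymptotically normal around $BW_k$. Here $B$ is the coefficient matrix and $W_k$ is the leading rank-$k$ eigenprojection of the population covariance of the responses. This leaves out two situations that motivate the method. The first is large $q$: their simulations include $q=n=100$, and their genetic example has $q=795$ and $n=118$. The second is the absence of an eigengap. With isotropic errors and $r(B)<k<q$, where $r(B)$ is the rank of $B$, the projection $W_k$ is not even uniquely defined.

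This article gives a limit theorem that covers both situations. It allows $q=O(n)$, a coefficient matrix of any rank, a general error covariance, and non-Gaussian errors with dependent coordinates. The cut $k$ may lie inside the bulk of the spectrum, where the average spacing of sample eigenvalues is of order $1/n$ and perturbation expansions are unavailable. Contrasts of the estimator are nevertheless asymptotically normal at rate $\sqrt n$. We also show that the covariance stated in \cite{TGNR} is incorrect in general, even in fixed dimension, and we correct it.

Section~\ref{sec:LRPS} introduces the model, and Section~\ref{sec:property} states the main result. Sections~\ref{sec:fixed} and~\ref{sec:related} compare it with the fixed-dimensional theory and with other work. Section~\ref{sec:concs} concludes, and Appendix~\ref{app} contains the proofs.

\section{Low-rank pre-smoothing with many responses}\label{sec:LRPS}

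We work with the model
\begin{equation}\label{eq:model}
Y=XB+E,
\end{equation}
where $X\in\mathbb R^{n\times p}$ is deterministic of rank $p<n$ and $B\in\mathbb R^{p\times q}$. The rows $e_1,\dots,e_n$ of $E$ are i.i.d.\ with mean zero and covariance $\Sigma_e$. Put $S_X=n^{-1}X^\top X$ and $S_Y=n^{-1}Y^\top Y$, and let $\hat B$ be the OLS estimator. The matrix $\Sigma_y=B^\top S_XB+\Sigma_e$ has eigenvalues $d_1\ge\dots\ge d_q$.

\begin{definition}[The LRPS estimator \cite{TGNR}]
Let $\hat d_1\ge\dots\ge\hat d_q$ be the eigenvalues of $S_Y$, and let $\hat W_k$ project onto its first $k$ eigenvectors, with ties broken arbitrarily. The LRPS estimator is $\tilde B=\hat B\hat W_k$.
\end{definition}

Everything may depend on $n$ except the constants $K\ge1$ and $s>2$ below. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.
\begin{description}
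\item[(A1)] $q\le Kn$, $\ \|B^\top S_XB\|\le K$ and $K^{-1}I\preceq\Sigma_e\preceq KI$.
\item[(A2)] $\E|e_1^\top Re_1-\tr\Sigma_eR|^s\le K\|R\|_F^s$ for every real $q\times q$ matrix $R$.
\end{description}
In fixed dimension, (A2) asks for a moment of order $2s=4+\epsilon$. In any dimension it holds when $\Sigma_e^{-1/2}e_1$ has independent coordinates with bounded moments of that order \cite[Lemma B.26]{BS}, but it does not require such a representation.

Let $f_1,\dots,f_{n+q}$ be the coordinate vectors of $\mathbb R^{n+q}$, and define
\[
H=\frac1{\sqrt n}\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},\qquad A=\E H,\qquad P=\diag(I_n,0),\qquad\Sigma=\diag(0,\Sigma_e).
\]
For $\Im z>0$, the matrix Dyson equation
\begin{equation}\label{eq:mde}
M=(A-z-\alpha P-\beta\Sigma)^{-1},\qquad\alpha=n^{-1}\tr\Sigma M,\qquad\beta=n^{-1}\tr PM
\end{equation}
has a unique solution with $\Im M=(M-M^*)/2\ii\succ0$ \cite{HRS}. It is a system in the two scalars $\alpha,\beta$. By \cite[Proposition 2.1]{AEK}, $M(z)=\int(x-z)^{-1}\mathcal M(dx)$ for a positive semidefinite matrix measure $\mathcal M$ of total mass $I$, whose support is bounded in terms of $K$. This formula defines $M$ everywhere off the support. Let $\nu$ be the restriction of $\tr\mathcal M$ to $(0,\infty)$. It is the deterministic counterpart of the counting measure of the singular values of $Y/\sqrt n$.

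\begin{definition}[Bulk ranks]\label{def:bulk}
Let $\lambda>0$. A point $\tau\ge\lambda$ is a $\lambda$-bulk point if $\nu(I)\ge\lambda n|I|$ for every closed interval $I\ni\tau$ of length at most one. If also $|k-\nu((\tau,\infty))|\le1$, then $k$ is a $\lambda$-bulk rank with threshold $\tau$.
\end{definition}

Given a threshold $\tau$, let $\mathcal C$ be the clockwise rectangle with vertices $\tau\pm\ii$ and $L\pm\ii$, where $L$ is a large constant. The matrix that replaces $W_k$ is
\begin{equation}\label{eq:W}
W(\tau)=\frac1{\pi\ii}\oint_{\mathcal C}z\,\bigl\{B^\top S_XB-(z+\alpha)(zI+\beta\Sigma_e)\bigr\}^{-1}dz .
\end{equation}

\subsection{Theoretical properties of the estimator}\label{sec:property}

We consider a fixed number of deterministic contrasts $a_j^\top\tilde Bb_j$, normalised so that $a_j^\top S_X^{-1}a_j\le1$ and $\|b_j\|\le1$. Put $u_j=(n^{-1/2}XS_X^{-1}a_j,0)$ and $v_j=(0,b_j)$, and let $\mathcal V$ be the set of these vectors.
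\begin{description}
\item[(A3)] Either the errors are Gaussian, or $\max_{i\le n}|f_i^\top M(z)w|\to0$ for each $w\in\mathcal V$ and each fixed nonreal $z$.
\end{description}
By the first block row of \eqref{eq:mde}, the first block of $Mw$ lies in the column space of $X$. Hence (A3) holds whenever the largest leverage of $X$ tends to zero, which is Huber's condition for asymptotic normality of OLS \cite{Huber}. Unlike that condition, (A3) allows $p\asymp n$.

To write down the limit, fix two contrasts $j,l$ and two points $z,z'$, and let a prime denote evaluation at $z'$. Let $\kappa_3,\kappa_4$ be the cumulant tensors of $(0,e_1)$, regarded as complex multilinear forms in which a matrix argument fills two slots. Put $T_1=P$, $T_2=\Sigma$ and
\begin{gather*}
g_1=Mu_j,\quad g_2=Mv_j,\quad g_3=M'u_l,\quad g_4=M'v_l,\qquad h=n^{-1/2}\textstyle\sum_{i\le n}M_{ii}f_i,\\
r_{cd}=\begin{pmatrix}g_c^\top T_1g_d\\g_c^\top T_2g_d\end{pmatrix},\qquad
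\Pi=\bigl(n^{-1}\tr T_cMT_dM'\bigr)_{c,d\le2},\qquad
Q=\left\{\begin{pmatrix}0&1\\1&0\end{pmatrix}-\Pi\right\}^{-1}.
\end{gather*}
The mean and covariance kernels are
\begin{align}
\Theta_j(z)={}&n^{-1/2}\bigl\{(h^\top h)\kappa_4(g_1,g_2,M)-(h^\top g_1)\kappa_3(g_2,M)-(h^\top g_2)\kappa_3(g_1,M)\bigr\},\label{eq:Theta}\\
\Gamma_{jl}(z,z')={}&r_{13}^\top Qr_{24}+r_{14}^\top Qr_{23}+(h^\top h')\kappa_4(g_1,g_2,g_3,g_4)\notag\\
&-(h'^\top g_1)\kappa_3(g_2,g_3,g_4)-(h'^\top g_2)\kappa_3(g_1,g_3,g_4)\notag\\
&-(h^\top g_3)\kappa_3(g_1,g_2,g_4)-(h^\top g_4)\kappa_3(g_1,g_2,g_3).\label{eq:Gamma}
\end{align}

\begin{theorem}[Asymptotic distribution of LRPS]\label{thm:main}
Assume (A1)--(A3). Suppose that, for a fixed $\lambda>0$, one of the following holds.
\begin{enumerate}
\item[(i)] $k$ is a $\lambda$-bulk rank with threshold $\tau$.
\item[(ii)] $2\lambda\le\tau\le1/\lambda$, $\ \nu([\tau-\lambda,\tau+\lambda])=0$, and $\PP(\hat d_{k+1}^{1/2}<\tau-\lambda,\ \hat d_k^{1/2}>\tau+\lambda)\to1$.
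\end{enumerate}
Then the bounded Lipschitz distance between the law of
\[
\Bigl(\sqrt n\,a_j^\top\{\tilde B-BW(\tau)\}b_j\Bigr)_j
\]
and $\mathcal N(\mu,\Omega)$ tends to zero, where
\[
\mu_j=\frac1{\pi\ii}\oint_{\mathcal C}z\,\Theta_j(z)\,dz,\qquad
\Omega_{jl}=-\frac1{\pi^2}\oint_{\mathcal C}\oint_{\mathcal C}zz'\,\Gamma_{jl}(z,z')\,dz\,dz'.
\]
These integrals and \eqref{eq:W} converge absolutely and do not depend on $L$. Moreover $\Omega=O(1)$ and $\mu=O(\sqrt{q/n})$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The matrix $\Omega$ may be singular. For Gaussian errors, $\mu=0$ and only the first two terms of \eqref{eq:Gamma} remain. The next result describes the ranks to which the theorem applies.

\begin{proposition}[Ranks covered]\label{prop:ranks}
Assume (A1) and (A2).
\begin{enumerate}
\item[(a)] At most $C\lambda n$ of the ranks $1\le k\le\min(n,q)$ fail to be $\lambda$-bulk ranks, where $C$ depends only on $K$.
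\item[(b)] If $q=o(n)$ and $d_k-d_{k+1}$ is bounded away from zero, then (ii) holds for some $\lambda$ with $\tau^2=(d_k+d_{k+1})/2$, and $\|W(\tau)-W_k\|=O(q/n)$.
\end{enumerate}
\end{proposition}

Thus, when $q\asymp n$, Theorem~\ref{thm:main} covers all but an arbitrarily small fraction of the ranks, with no spectral condition beyond (A1). Part (b) shows that the centring $BW_k$ remains valid under a gap when $q=o(\sqrt n)$.

As an example, take $\Sigma_e=I$, $p=1$, $S_X=1$, $\|B\|^2=t>0$ and $q/n\to c>0$. Let $\tau^2=1+c+2\sqrt c\cos\vartheta$ with $0<\vartheta<\pi$ be a bulk threshold. In the limit, \eqref{eq:mde} becomes $\beta=-1/(z+\alpha)$ and $\alpha=-c/(z+\beta)$, so $\omega=(z+\alpha)(z+\beta)$ satisfies $z^2=1+c+\omega+c/\omega$. Changing variables to $\omega$ in \eqref{eq:W} gives $BW(\tau)=(\varphi+o(1))B$, where
\[
\varphi=\frac1\pi\Bigl\{\Bigl(1-\frac c{t^2}\Bigr)\arg\bigl(\sqrt c\,e^{\ii\vartheta}-t\bigr)+\frac{c\vartheta}{t^2}+\frac{\sqrt c\sin\vartheta}t\Bigr\}.
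\]
The signal is therefore rescaled, although $BW_k=B$ for every choice of $W_k$.

\subsection{Relation to the fixed-dimensional limit}\label{sec:fixed}

Theorem 1 of \cite{TGNR} gives $W_k\Sigma_eW_k\otimes\Sigma_X^{-1}$ as the limiting covariance, where $\Sigma_X=\lim S_X$. The last step of its proof discards $\sqrt n\hat B(\hat W_k-W_k)$, which is in general of order one. The classical expansion of sample eigenvectors \cite{Anderson} supplies the correction under four moments. Let $x_i$ be the rows of $X$, let $w_1,\dots,w_q$ be orthonormal eigenvectors of $\Sigma_y$, and put
\[
\mathcal L(R)=\sum_{j\le k<l}\frac{w_j^\top Rw_l}{d_j-d_l}\,(w_jw_l^\top+w_lw_j^\top).
\]

\begin{proposition}[Fixed dimension]\label{prop:fixed}
Let $p,q,k,B$ and the error law be fixed, with $\E\|e_1\|^4<\infty$. Suppose that $S_X\to\Sigma_X\succ0$, that $\max_i\|x_i\|^2=o(n)$ and that $d_k-d_{k+1}$ is bounded away from zero. Then
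\[
\sqrt n(\tilde B-BW_k)=\frac1{\sqrt n}\sum_{i=1}^n\Bigl\{S_X^{-1}x_ie_i^\top W_k+B\mathcal L\bigl(B^\top x_ie_i^\top+e_ix_i^\top B+e_ie_i^\top-\Sigma_e\bigr)\Bigr\}+o_{\PP}(1),
\]
and the right side converges to the centred normal law with the limiting covariance of the sum.
\end{proposition}

For instance, let $p=k=1$, $q=2$, $S_X=1$, $B=(\theta,0)$ with $\theta\ne0$, and $e_i\sim\mathcal N(0,I_2)$. The second coordinate of the summand is $x_ie_{i2}+e_{i1}e_{i2}/\theta$. Its limiting variance is $1+\theta^{-2}$, whereas the formula of \cite{TGNR} gives $0$. The OLS variance is $1$, so pre-smoothing increases the variance of this coefficient.

\subsection{Other related work}\label{sec:related}

LRPS is a linear function of the truncated singular value decomposition of $Y$. For separated eigenvalues, bilinear forms of spectral projections are studied in \cite{KL,KX}. For low-rank signals, limit laws of singular vectors are given in \cite{BDW}, and with dependent noise in \cite{ALP}. These results are closest to case (ii), and they do not allow a cut inside the bulk.

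The closest work to case (i) concerns matrices with no deterministic signal. Silverstein \cite{Silverstein} treats a sharp spectral cut for i.i.d.\ entries and special test vectors. Bai, Miao and Pan \cite{BMP} treat analytic spectral functions. Yang \cite{Yang} allows a general covariance and test functions with a H\"older derivative, for linear transforms of independent entries with $8+\epsilon$ moments. For a general signal, Hachem et al.\ \cite{HLNV} give deterministic equivalents and moment bounds for bilinear forms of the resolvent. We know of no earlier limit law for a sharp cut in the bulk with a signal of unrestricted rank, even for Gaussian noise.

An auxiliary estimate in our proof, Lemma~\ref{lem:local}, is a local law of the type developed in \cite{KY}. Such laws have been extended to centred vectors with dependent coordinates \cite{FMPW,MM,QF} and to noncentral matrices \cite{HHB}. We prove the version we need, which has no logarithmic loss and uses only (A2). Following the resolvent along a characteristic as an approximate martingale is an idea from \cite{vSW}, and updating a resolvent one observation at a time appears in \cite{SV,QF}. Here the rows are revealed in a random order, which averages over the design and permits a signal of any rank.

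\section{Conclusions}\label{sec:concs}

Contrasts of the LRPS estimator are asymptotically normal at the parametric rate when the number of responses is comparable to the sample size, and for most ranks this needs no eigengap. The estimator is centred at $BW(\tau)$ rather than $BW_k$, and its covariance includes the fluctuation of the sample eigenvectors.

Theorem~\ref{thm:main} does not cover cuts at the edges of the bulk or the regime $q/n\to\infty$, and it gives no rate of convergence. When $q\asymp n$, separation of the sample eigenvalues in case (ii) is a hypothesis. Confidence intervals would also require estimates of $\mu$ and $\Omega$, which we have not studied.

\begin{thebibliography}{99}\small
\bibitem{TGNR} X. Tian, A. Gibberd, M. A. Nunes and S. Roy. Large multi-response linear regression estimation based on low-rank pre-smoothing. \emph{Stat. Anal. Data Min.} 19(2), e70072, 2026. arXiv:2411.18334.
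\bibitem{BS} Z. Bai and J. W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer, 2010.
\bibitem{HRS} J. W. Helton, R. Rashidi Far and R. Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. \emph{Int. Math. Res. Not.}, 2007.
\bibitem{AEK} O. Ajanki, L. Erd\H{o}s and T. Kr\"uger. Stability of the matrix Dyson equation and random matrices with correlations. \emph{Probab. Theory Related Fields} 173, 2019.
\bibitem{Huber} P. J. Huber. Robust regression: asymptotics, conjectures and Monte Carlo. \emph{Ann. Statist.} 1, 1973.
\bibitem{Anderson} T. W. Anderson. Asymptotic theory for principal component analysis. \emph{Ann. Math. Statist.} 34, 1963.
\bibitem{KL} V. Koltchinskii and K. Lounici. Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. arXiv:1408.4643.
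\bibitem{KX} V. Koltchinskii and D. Xia. Perturbation of linear forms of singular vectors under Gaussian noise. arXiv:1506.02764.
\bibitem{BDW} Z. Bao, X. Ding and K. Wang. Singular vector and singular subspace distribution for the matrix denoising model. arXiv:1809.10476.
\bibitem{ALP} J. Agterberg, Z. Lubberts and C. Priebe. Entrywise estimation of singular vectors of low-rank matrices with heteroskedasticity and dependence. arXiv:2105.13346.
\bibitem{Silverstein} J. W. Silverstein. Weak convergence of random functions defined by the eigenvectors of sample covariance matrices. \emph{Ann. Probab.} 18, 1990.
\bibitem{BMP} Z. Bai, B. Miao and G. Pan. On asymptotics of eigenvectors of large sample covariance matrix. \emph{Ann. Probab.} 35, 2007.
\bibitem{Yang} F. Yang. Linear spectral statistics of eigenvectors of anisotropic sample covariance matrices. arXiv:2005.00999.
\bibitem{HLNV} W. Hachem, P. Loubaton, J. Najim and P. Vallet. On bilinear forms based on the resolvent of large random matrices. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 2013.
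\bibitem{KY} A. Knowles and J. Yin. Anisotropic local laws for random matrices. \emph{Probab. Theory Related Fields} 169, 2017.
\bibitem{FMPW} Z. Fan, R. Ma, E. Paquette and Z. Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.
\bibitem{MM} R. Ma and T. Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.
\bibitem{QF} Sample covariance matrices under quadratic-form concentration: an anisotropic local law and Tracy--Widom fluctuations at a random edge. arXiv:2612.24223.
\bibitem{HHB} C. Hu, J. Hu and Z. Bai. Local laws and edge universality for noncentral sample covariance matrices. arXiv:2608.27307.
\bibitem{vSW} P. von Soosten and S. Warzel. Random characteristics for Wigner matrices. arXiv:1906.10677.
\bibitem{SV} N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.} 41, 3081--3111, 2013.
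\bibitem{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\end{thebibliography}

\appendix
\section{Proof of theoretical results}\label{app}

We may assume $2<s\le3$, and we take $n$ large. Write $\eta=\Im z$, $G(z)=(H-z)^{-1}$, $\la R\ra=n^{-1}\tr\Sigma R$ and $R_{vw}=v^\top Rw$, abbreviating $f_i$ to $i$ in subscripts. By (A2), linear forms of $e_1$ in unit vectors have bounded moments of order $2s$. Cauchy--Schwarz then gives
\begin{equation}\label{eq:cum}
|\kappa_3(v,R)|\le C\|v\|\|R\|_F,\qquad|\kappa_4(R,R')|\le C\|R\|_F\|R'\|_F,
\end{equation}
where only the last $q$ coordinates of the arguments matter.

We use the following result of \cite[Theorem 1.1 and Corollary 1.4]{SV}. Suppose that $n$ independent isotropic vectors $Z_i\in\mathbb R^q$ satisfy $\PP(\|RZ_i\|^2>t)\le Ct^{-1-c}$ for all orthogonal projections $R$ and all $t>C\,r(R)$. Then their sample covariance has bounded expected norm if $q=O(n)$, and its expected distance to $I$ tends to zero if $q=o(n)$. Markov's inequality and (A2) verify the hypothesis for $\Sigma_e^{-1/2}e_i$, with $1+c=s/2$. In particular, $\|H\|=O_{\PP}(1)$.

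\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We first bound the deterministic quantities (Lemma~\ref{lem:det}). We then pass from $M$ to $G$ one row at a time (Lemma~\ref{lem:step}). This gives a bound near the real axis (Lemma~\ref{lem:local}) and a central limit theorem away from it (Lemma~\ref{lem:clt}). Integration along $\mathcal C$ completes the proof.

If $R_0$ and $D\succ0$ are real symmetric, then $R=(R_0-\ii D)^{-1}$ is symmetric and
\begin{equation}\label{eq:ward}
RDR^*=R^*DR=\Im R,\qquad\|D^{1/2}RD^{1/2}\|\le1 .
\end{equation}
For $0<\rho\le1$, call $z$ \emph{$\rho$-regular} if $\|M\|\le1/\rho$, $\Im M\succeq\rho I$ and $\eta+\Im\alpha\ge\rho$. Throughout, $|z|\le L+3$.

\begin{lemma}\label{lem:det}
\begin{enumerate}
\item[(a)] The measure $\nu$ has mass $\min(n,q)$ and density at most $Cn$.
\item[(b)] Every $z$ with $\eta>0$ is $c\eta^3$-regular. If
\begin{equation}\label{eq:dens}
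\nu([\tau-\eta,\tau+\eta])\ge cn\eta\qquad(0<\eta\le1),
\end{equation}
then all points $\tau+\ii\eta$ with $0<\eta\le1$ are $c'$-regular for a constant $c'>0$.
\item[(c)] The matrix $Q$ exists for nonreal $z,z'$ and extends analytically off the support of $\mathcal M$. In cases (i) and (ii), on $\mathcal C$ we have $\|M\|+|z+\alpha|^{-1}\le C$ and $\|Q\|\le C|\eta\eta'|^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply \eqref{eq:ward} to $M$, with $D=\eta I+(\Im\alpha)P+(\Im\beta)\Sigma$. Subtracting the traces of the two diagonal blocks of $MM^{-1}=I$ gives
\begin{equation}\label{eq:blocks}
\tr PM-\tr(I-P)M=(q-n)/z .
\end{equation}
So the traces of the diagonal blocks of $\mathcal M$ are $\nu_0$ and $\nu_0+|n-q|\delta_0$, for a measure $\nu_0$ of mass $\min(n,q)$. This measure is symmetric, because uniqueness gives $M(z)=-S\overline{M(-\bar z)}S$ with $S=2P-I$. Put $\rho_0=n^{-1}\Im\int(x-z)^{-1}\nu_0(dx)$. Then $\Im\beta\ge\rho_0$ and $\Im\alpha\ge\rho_0/K$, so $D\succeq(\rho_0/K)I$ and $\rho_0\le\|M\|\le K/\rho_0$. Hence $\rho_0\le\sqrt K$, which proves (a).

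For (b), use $\Im M=MDM^*$ and $\|M^{-1}\|\le C(1+\|M\|)$. In general $D\succeq\eta I$ and $\|M\|\le1/\eta$. Under \eqref{eq:dens}, $\rho_0$ is bounded below.

The bound on $M$ in (c) follows from (b) or from the distance to the support. As $p<n$, there is a unit vector $w=(w_1,0)$ with $X^\top w_1=0$, and $M_{ww}=-1/(z+\alpha)$. Next let $\mathsf J=\bigl(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\bigr)$ and $y=(\Im\alpha,\Im\beta)^\top+(\eta/K)\one$, with $\eta>0$. The matrix $\Pi(z,\bar z)$ has nonnegative entries. Since $y_1P+y_2\Sigma\preceq D$, \eqref{eq:ward} gives $\mathsf J\Pi(z,\bar z)y\le y-(\eta/K)\one$ entrywise. Therefore
\[
\sum_{j\ge0}\{\mathsf J\Pi(z,\bar z)\}^j\one\le Ky/\eta .
\]
Also $|\Pi_{cd}(z,z')|^2\le\Pi_{cd}(z,\bar z)\Pi_{cd}(z',\bar z')$. By Cauchy--Schwarz over the terms of the matrix products, $Q=\sum_j(\mathsf J\Pi)^j\mathsf J$ converges, and
\[
\|Q\|^2\le C(1+\|\Im M\|/|\eta|)(1+\|\Im M'\|/|\eta'|).
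\]
Each factor is locally bounded off the support, which proves (c).
\end{proof}

Lemma~\ref{lem:det}(c), \eqref{eq:cum} and Cauchy's theorem prove the last two sentences of Theorem~\ref{thm:main}.

\subsubsection*{Revealing the rows}

Fix a $\rho$-regular $z$ with $\eta\ge n^{-2/3}$ and $\rho\ge(\log n)^{-4}$. In Lemmas~\ref{lem:step} and~\ref{lem:local}, constants $C$ are at most $C_0\rho^{-C_0}$ for a fixed $C_0$.

Let $i_n,\dots,i_1$ be a uniformly random ordering of $1,\dots,n$, independent of $E$. Put $I_m=\{i_1,\dots,i_m\}$, and let $\mathcal F_m$ be generated by $(i_l,e_{i_l})_{l>m}$. Time runs from $m=n$ down to $m=0$. With $\xi_i=n^{-1/2}(0,e_i)$, define
\begin{gather*}
P_m=\sum_{i\in I_m}f_if_i^\top,\qquad\beta_m=\frac1n\sum_{i\in I_m}M_{ii},\qquad\ell_m=m+n\eta,\\
G_m=\Bigl\{A+\sum_{i\notin I_m}(f_i\xi_i^\top+\xi_if_i^\top)-z-\alpha P_m-\beta_m\Sigma\Bigr\}^{-1},\qquad x_m=\la G_m-M\ra .
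\end{gather*}
Then $G_n=M$ and $G_0=G(z)$. Identity \eqref{eq:ward} applies to $G_m$ with
\begin{equation}\label{eq:D}
D_m=\eta I+(\Im\alpha)P_m+(\Im\beta_m)\Sigma\succeq C^{-1}(P_m+\ell_m\Sigma/n).
\end{equation}
In particular, $\|P_mG_mP_m\|\le C$. Within a single step we drop the subscript $m$, so that $G$ means $G_m$, and we write $i=i_m$ and $\xi=\xi_i$. The symbols $\E_i$, $\PP_i$ and $\|\cdot\|_s$ are conditional on $\mathcal F_m$ and $i$, and $\av$ denotes the average over $i\in I_m$.

\begin{lemma}\label{lem:step}
Suppose that $|x|\le\ell^{-1/2}$. There is an event $\mathcal E_m$ with $\PP_i(\mathcal E_m^c)\le C\ell^{-s/2}$ such that $\Delta=(G_{m-1}-G_m)\one_{\mathcal E_m}$ has the following property. Let $F=F^\top$ be determined by $\mathcal F_m$ and $i$, and put
\[
J=GFG,\qquad N=D^{1/2}JD^{1/2},\qquad\sigma=\ell^{-3/2}\|N\|_*+\ell^{-1}\|N\|_F+\ell^{-1/2}\|Nf_i\| .
\]
Then
\begin{align}
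\E_i\tr F\Delta&=(G_{ii}-M_{ii}+G_{ii}^2x)\la J\ra+xJ_{ii}+O(\sigma\ell^{-1/2}),\label{eq:mean}\\
\|\tr F\Delta\|_s&\le C\bigl(\sigma+\ell^{-1}\|N\|_*|G_{ii}-M_{ii}|\bigr).\label{eq:mom}
\end{align}
The same holds for any subset of $\mathcal E_m$ satisfying the same probability bound.
\end{lemma}

\begin{proof}
Let $\hat G=(G^{-1}+n^{-1}M_{ii}\Sigma)^{-1}$ and $\hat J=\hat GF\hat G$. By \eqref{eq:ward} and \eqref{eq:D}, $D^{1/2}\hat G=(I+T)D^{1/2}G$ with $\|T\|\le C/\ell$. Moreover, $|\la R\ra|\le C\ell^{-1}\|D^{1/2}RD^{1/2}\|_*$ for any $R$, and
\[
n^{-2}\|\Sigma^{1/2}G\Sigma^{1/2}\|_F^2+n^{-2}\|\Sigma^{1/2}\hat G\Sigma^{1/2}\|_F^2\le C\ell^{-1}\Im\la G\ra\le C/\ell .
\]
Put
\[
\psi=\hat G_{ii},\quad\phi=\hat G_{i\xi},\quad\gamma=\hat G_{\xi\xi}-\alpha,\quad\varepsilon=|\phi|+|\gamma|,\quad\zeta_1=\hat J_{i\xi},\quad\zeta_2=\hat J_{\xi\xi}-\la\hat J\ra .
\]
The variables $\phi,\zeta_1,\zeta_2$ are centred. The preceding bounds, the identity $\hat G-G=-n^{-1}M_{ii}G\Sigma\hat G$ and (A2) give
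\begin{equation}\label{eq:sizes}
\begin{gathered}
\psi=G_{ii}+O(1/\ell),\qquad\E_i\gamma=x+O(1/\ell),\qquad\|\varepsilon\|_s\le C\ell^{-1/2},\\
\la\hat J\ra=\la J\ra+O(\ell^{-2}\|N\|_*),\qquad\hat J_{ii}=J_{ii}+O(\ell^{-1}\|N\|_F),\\
\|\zeta_1\|_s+\|\zeta_2\|_s\le C\sigma,\qquad|\hat J_{ii}|+|\la\hat J\ra|\le C\ell^{1/2}\sigma .
\end{gathered}
\end{equation}
They also give $\tr F(\hat G-G)=-M_{ii}\la\hat J\ra+O(\ell^{-2}\|N\|_*)$.

Since $G_{m-1}^{-1}=\hat G^{-1}+\alpha f_if_i^\top+f_i\xi^\top+\xi f_i^\top$, Woodbury's identity yields
\begin{equation}\label{eq:wood}
G_{m-1}-\hat G=\hat G\,\frac{\gamma f_if_i^\top-(1+\phi)(f_i\xi^\top+\xi f_i^\top)+\psi\xi\xi^\top}{(1+\phi)^2-\psi\gamma}\,\hat G .
\end{equation}
Let $\mathcal E_m=\{\varepsilon\le1/C_1,\ \|\xi\|^2\le2K^2\}$, with $C_1$ so large that the denominator is within $1/2$ of one. Markov's inequality gives the probability bound. On $\mathcal E_m$, expanding the denominator gives
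\begin{align}
\tr F\Delta={}&(\psi-M_{ii})\la\hat J\ra+(\hat J_{ii}+\psi^2\la\hat J\ra)\gamma-2\psi\la\hat J\ra\phi-2\zeta_1+\psi\zeta_2\notag\\
&+2\zeta_1(\phi-\psi\gamma)+\psi\zeta_2(\psi\gamma-2\phi)\notag\\
&+O\bigl(\varepsilon^2\{|\hat J_{ii}|+|\la\hat J\ra|+|\zeta_1|+|\zeta_2|\}+\ell^{-2}\|N\|_*\bigr).\label{eq:exp}
\end{align}
As $\varepsilon$ is bounded on $\mathcal E_m$, this and \eqref{eq:sizes} prove \eqref{eq:mom}. By Cauchy--Schwarz, the last two lines have $L^1$ norm $O(\sigma\ell^{-1/2})$ on $\mathcal E_m$, and so does the first line on $\mathcal E_m^c$. Taking the mean of the first line proves \eqref{eq:mean}.
\end{proof}

Since $\Delta$ is symmetric, a general $F$ can be replaced by its symmetric part.

\begin{lemma}\label{lem:local}
Let $\Lambda=n^{1/100}$. There is an event $\mathcal S_0$ of probability at least $1-n^{-c}$ such that, for $v,w\in\mathcal V$,
\[
\E\bigl[|(G(z)-M)_{vw}|^2\one_{\mathcal S_0}\bigr]\le C/(n\eta).
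\]
On $\mathcal S_0$ we have $|G(z)_{vv}|\le C$ and $|\tr(G(z)-M)|\le\Lambda^4/\eta$.
\end{lemma}

\begin{proof}
Put $\chi=n^{-1}\sum_{i\le n}M_{ii}^2$, $\omega_1=\eta+\Im\alpha$ and $\omega_2=\Im\beta$. For $m\ge1$ define
\begin{gather*}
y_m=\av(G_{ii}-M_{ii})+\chi x_m,\qquad\theta_m=\max(|x_m|/\omega_1,\ |y_m|/\omega_2),\\
\delta_m=(\av|G_{ii}-M_{ii}|^2)^{1/2}+|\av M_{ii}-\beta|+|\av M_{ii}^2-\chi| .
\end{gather*}
Let $\mathcal S_m\in\mathcal F_m$ be the event that $\mathcal E_l$ holds for all $l>m$ and that, for all $l\ge m$ and $v\in\mathcal V$,
\begin{equation}\label{eq:stop}
\begin{gathered}
|(G_l-M)_{vv}|\le1,\qquad n^{-1}|\tr(G_l-M)|\le\Lambda^4/\ell_0,\\
|x_l|\le\Lambda^3/\ell_l,\qquad\theta_l\le\Lambda/l\ \text{ if }l\ge\Lambda^2 .
\end{gathered}
\end{equation}
All increments at step $m$ are multiplied by $\one_{\mathcal S_m}$. Since $\ell_0\ge n^{1/3}$, Lemma~\ref{lem:step} applies on $\mathcal S_m$. On this event $|x_m|+|y_m|\le C\Lambda^2/m$, because for $m<\Lambda^2$ both quantities are at most $C$. If $F$ does not depend on $i$ and $\|N\|_*\le C$, then $|\la J\ra|\le C/\ell$ and $\av|J_{ii}|\le C/m$, so
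\begin{equation}\label{eq:drift}
|\av\E_i\tr F\Delta|\le C\Lambda^3/(m\ell)+C\ell^{-1/2}\av\sigma .
\end{equation}

\emph{Step 1: entries in unrevealed rows.} For $v,w\in\mathcal V\cup\{f_j:j\in I_m\}$, \eqref{eq:ward} gives $\|D^{1/2}Gv\|^2=\Im G_{vv}\le C$. So for $F=vw^\top$,
\begin{equation}\label{eq:sigma}
\|N\|_*\le C,\qquad\sigma\le C\ell^{-1}+C\ell^{-1/2}(|G_{iv}|+|G_{iw}|),\qquad\sum_{i\in I_m}|G_{iv}|^2\le C .
\end{equation}
Fix $m\ge1$ and $j\le n$, take $v=f_j$ and $w\in\mathcal V\cup\{f_j\}$, and condition on $j\in I_m$. For $l>m$, the index $i_l$ is now uniform on $I_l\setminus\{j\}$. This changes averages of bounded terms by $O(1/l)$ and at most doubles averages of nonnegative terms, so \eqref{eq:drift} persists. The conditional mean, second moment and $s$th absolute moment of $\Delta_{vw}$ at step $l$ are thus bounded by constant multiples of
\[
\frac{\Lambda^3}{l\ell_l}+\frac1{\ell_l\sqrt l},\qquad\frac1{l\ell_l},\qquad\frac1{l\ell_l^{s/2}} .
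\]
Their sums over $l>m$ are $O(\ell_m^{-1/2})$, $O((m\ell_m)^{-1/2})$ and $O((m\ell_m)^{-s/4})$. Rosenthal's inequality for martingales \cite[Theorem 2.12]{HH}, followed by averaging over $j$, gives
\begin{equation}\label{eq:entries}
\E\Bigl[\one_{\mathcal S_m}\av\bigl\{|(G_m-M)_{ii}|^s+|(G_m-M)_{iw}|^s\bigr\}\Bigr]\le C(m\ell_m)^{-s/4},\qquad w\in\mathcal V .
\end{equation}
The set $I_m$ is a simple random sample, so it follows that
\begin{equation}\label{eq:delta}
\E[\one_{\mathcal S_m}\delta_m^2]\le C/m,\qquad\E[\one_{\mathcal S_m}\av|G_{iw}|^2]\le C(m\ell_m)^{-1/2}.
\end{equation}

\emph{Step 2: the first three conditions in \eqref{eq:stop}.} For $v,w\in\mathcal V$, \eqref{eq:sigma} and \eqref{eq:delta} give
\begin{equation}\label{eq:iso}
\E|\Delta_{vw}|^2\le Cm^{-1/2}\ell^{-3/2},\qquad|\E(\Delta_{vw}\mid\mathcal F_m)|\le C\Lambda^3/(m\ell)+Cm^{-1/2}\ell^{-1}.
\end{equation}
By Doob's inequality, the largest partial sum has second moment at most $C/\ell_0$. This proves the moment bound of the lemma and controls the first condition.

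For $F=I/n$ we have $\|N\|_*\le n^{-1}\Im\tr G\le C$ and $\|N\|\le1/\ell_0$, so $\sigma\le C\ell^{-1/2}/\ell_0$. The total drift is at most $C\Lambda^3\log n/\ell_0$ and the total variance is at most $C\log n/\ell_0^2$. This controls the second condition.

For $F=\Sigma/n$ we have $\|N\|_*\le C$ and $\|N\|\le C/\ell$, so $\sigma\le C\ell^{-3/2}$. The increment of $x$ has second moment at most $C/(m\ell^2)$. By \eqref{eq:mean}, its conditional mean is at most $C(|x|+|y|)/\ell+C\ell^{-2}\le C\Lambda^2/(m\ell)$. Apply Doob's inequality on dyadic ranges of $m$. Outside an event of probability $n^{-c}$, the martingale part of $x_m$ is at most $\Lambda^{1/2}/\ell_m$ for all $m$. The partial sums are then at most $C\Lambda^2\log n/\ell_m<\Lambda^3/\ell_m$.

\emph{Step 3: the last condition.} Let $m>\Lambda^2$ and $F_i=(P_m-f_if_i^\top)/(m-1)$. On $\mathcal E_m$, the increment of $y$ equals
\[
\frac{\av(G_{ii}-M_{ii})-(G_{ii}-M_{ii})}{m-1}+\tr F_i\Delta+\chi\la\Delta\ra .
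\]
The first term is centred, and $\sigma\le Cm^{-3/2}$ for $F_i$. So this expression has second moment at most $Cm^{-3}$. Outside an event of probability $n^{-c}$, the martingale part of $y_m$ is at most $\Lambda^{1/2}/m$ for all $m\ge\Lambda^2$.

For the drift we need the exact leading constant. Let $\varkappa=\varkappa_m$ denote a multiple $C(\delta_m+\Lambda/m)$, with $C$ changing from line to line. Then $|x|\le\theta\omega_1$ and
\[
|\av(G_{ii}-M_{ii}+G_{ii}^2x)|\le|y|+C\delta|x|\le\theta(1+\varkappa)(n/m)\Im\beta_m .
\]
For real $F\succeq0$, Cauchy--Schwarz gives $|\la J\ra|\le n^{-1}\tr FG\Sigma G^*$ and $|J_{ii}|\le\tr FGf_if_i^\top G^*$. Also, by \eqref{eq:ward},
\[
\tr FG\{(\Im\beta_m)\Sigma+\omega_1P_m\}G^*\le\Im\tr FG .
\]
For $F=\Sigma/n$ the right side is at most $\omega_1(1+\theta)$. Hence \eqref{eq:mean} gives
\begin{equation}\label{eq:dx}
|\av\E_i\la\Delta\ra|\le\omega_1(1+\varkappa)\theta/m+Cm^{-2}.
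\end{equation}
Next compare $F_i$ with $F=P_m/(m-1)$, for which $\Im\tr FG\le\omega_2+\varkappa$. The two values of $\la J\ra$ differ by $O(m^{-2})$. The bound on $|J_{ii}|$ is smaller for $F_i$ by $|G_{ii}|^2/(m-1)$, and $\av|G_{ii}|^2\ge|\chi|-C\delta$. Therefore
\begin{equation}\label{eq:dy}
|\av\E_i\tr F_i\Delta|\le(\omega_2-\omega_1|\chi|+\varkappa)\theta/m+Cm^{-2}.
\end{equation}
Adding $|\chi|$ times \eqref{eq:dx} to \eqref{eq:dy} bounds the drift of $y$ by $\omega_2(1+\varkappa)\theta/m+Cm^{-2}$. So, off the exceptional events, for $m\ge\Lambda^2$ we have on $\mathcal S_{m+1}\cap\mathcal E_{m+1}$
\[
\theta_m\le C\Lambda^{1/2}/m+\sum_{l>m}(1+\varkappa_l)\theta_l/l .
\]
By \eqref{eq:delta}, $\sum_{l>\Lambda^2}\one_{\mathcal S_l}\varkappa_l/l$ has mean at most $C/\Lambda$, so it is at most one with probability $1-C/\Lambda$. In that case $\prod_{m<j<l}\{1+(1+\varkappa_j)/j\}\le3l/m$. The discrete Gronwall inequality then gives $\theta_m\le C\Lambda^{1/2}\log n/m<\Lambda/m$.

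Finally, $\sum_m\PP(\mathcal S_m\setminus\mathcal E_m)\le C\ell_0^{1-s/2}$. Outside all these exceptional events, $\mathcal S_{m+1}$ implies $\mathcal S_m$ for every $m$. As $\mathcal S_n$ always holds, the lemma follows.
\end{proof}

\subsubsection*{Fluctuations away from the real axis}

For Gaussian errors we may assume the second alternative of (A3). Indeed, replacing $(X,Y)$ by $(OX,OY)$ with $O$ orthogonal leaves $\tilde B$, the error law, $\nu$, $W(\tau)$ and $\Gamma$ unchanged, and rotates the first block of $Mw$ by $O$. For a uniformly random $O$, the largest coordinate of this block tends to zero in probability. A diagonal argument over a countable dense set of $z$, together with the equicontinuity of $M$, gives suitable deterministic rotations.

\begin{lemma}\label{lem:clt}
Let $\Phi_j(z)=\sqrt n\,(G(z)-M(z))_{u_jv_j}$. At finitely many points in a fixed compact subset of $\mathbb C\setminus\mathbb R$, these variables are jointly asymptotically Gaussian, with means $\Theta_j(z)$ and covariances $\Gamma_{jl}(z,z')$, taken without conjugation.
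\end{lemma}

\begin{proof}
Include the conjugate points, and intersect the events $\mathcal S_m$, and likewise $\mathcal E_m$, over all points. By passing to subsequences, assume that the bounded deterministic scalars below converge. Now $\ell_m\asymp n$, $\|G_m\|\le C$ and $\|\hat G-G\|\le C/n$. By \eqref{eq:iso}, the steps $m\le\epsilon n$ contribute $O(\epsilon^{1/4})$ to $\Phi_j$ in $L^2$. We therefore treat $m>\epsilon n$, with constants depending on $\epsilon$, and let $\epsilon\to0$ at the end. By (A3) and \eqref{eq:entries},
\begin{equation}\label{eq:deloc}
\sum_m\E\bigl[\one_{\mathcal S_m}|G_{iw}|^s\bigr]\le C\sum_{i\le n}|M_{iw}|^s+Cn^{1-s/2}\to0,\qquad w\in\mathcal V .
\end{equation}
The same holds for higher powers, since $G$ is bounded.

Define time-$m$ versions of $g_c,h,T_c,r_{cd},\Pi$ as follows. In $g_c$ and $\Pi$, replace $M$ by $G_m$, and put
\[
T_1=\frac nmP_m,\qquad h=\frac{\sqrt n}m\sum_{i\in I_m}M_{ii}f_i .
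\]
The one exception is that diagonal terms are omitted from $\Pi_{11}$, which we define as
\[
\Pi^{(m)}_{11}=\frac n{m(m-1)}\sum_{a\ne b\in I_m}G_{ab}G'_{ab}.
\]
Let $\chi=n^{-1}\sum_{i\le n}M_{ii}M'_{ii}$ and $Z=\bigl(\begin{smallmatrix}0&1\\1&\chi\end{smallmatrix}\bigr)$. Then $Z^{-1}-\Pi^{(n)}=Q^{-1}+O(1/n)$. Let $\Theta^{(m)}$ and $\Gamma^{(m)}$ be \eqref{eq:Theta} and \eqref{eq:Gamma} evaluated at the time-$m$ quantities, with $G_m$ as the matrix argument and $Z$ in place of $Q$.

\emph{Step 1: conditional moments.} Take $F=uv^\top$ in \eqref{eq:exp}, with $u=u_j$ and $v=v_j$. Then $\av\sigma^2\le Cn^{-2}$ and $\av(|\hat J_{ii}|+|\la\hat J\ra|)\le C/n$.

The first line of \eqref{eq:exp} has mean $O(\Lambda^3n^{-2})$ given $\mathcal F_m$. Since $\varepsilon^2\le C\varepsilon^{s/2}$ on $\mathcal E_m$, the third line has mean $O(n^{-1-s/4})=o(n^{-3/2})$. By H\"older's inequality and $s>2$, removing the indicator of $\mathcal E_m$ from the first two lines also costs $o(n^{-3/2})$.

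In the second line, $2\E_i\zeta_1\phi=n^{-1}\{\hat G_{iu}(\hat G\Sigma\hat G)_{iv}+\hat G_{iv}(\hat G\Sigma\hat G)_{iu}\}$ and $\E_i\zeta_2\phi=n^{-3/2}\kappa_3(\hat Gu,\hat Gv,\hat Gf_i)$. Both have average $O(n^{-2})$, by Cauchy--Schwarz in $i$. The other two terms are
\begin{align*}
2\E_i\zeta_1\gamma&=n^{-3/2}\{G_{iu}\kappa_3(Gv,G)+G_{iv}\kappa_3(Gu,G)\}+O(n^{-2}),\\
\E_i\zeta_2\gamma&=n^{-2}\kappa_4(Gu,Gv,G)+O(n^{-2}).
\end{align*}
Replacing $\psi$ by $M_{ii}$ and using \eqref{eq:cum}, we obtain
\begin{equation}\label{eq:cmean}
\E(\sqrt n\,\Delta_{uv}\mid\mathcal F_m)=n^{-1}\{\Theta_j^{(m)}+O(\delta_m)+o(1)\}.
\end{equation}

Next consider the martingale differences
\[
\Xi_m=-G_{iu}G_{\xi v}-G_{iv}G_{\xi u}+M_{ii}(G_{\xi u}G_{\xi v}-\la J\ra).
\]
By \eqref{eq:exp} and H\"older's inequality,
\[
\|\Delta_{uv}-\Xi_m\|_2\le o(\sigma)+Cn^{-3/2}+Cn^{-1}|G_{ii}-M_{ii}|+Cn^{-1/2}|G_{iu}G_{iv}| .
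\]
So \eqref{eq:delta} and \eqref{eq:deloc} give
\begin{equation}\label{eq:lyap}
n\sum_m\E|\Delta_{uv}-\Xi_m|^2\to0,\qquad\sum_m\E|\sqrt n\,\Xi_m|^s\to0 .
\end{equation}
If $\Xi'_m$ corresponds to $(z',u_l,v_l)$, multiplying out gives
\begin{equation}\label{eq:cvar}
\E(n\,\Xi_m\Xi'_m\mid\mathcal F_m)=n^{-1}\bigl\{\Gamma_{jl}^{(m)}+O(|\av M_{ii}M'_{ii}-\chi|)\bigr\}.
\end{equation}
The sampling error here has mean $O(n^{-1/2})$. It remains to follow the time-$m$ quantities.

\emph{Step 2: quantities that stay constant.} Call increments $\iota_m$ \emph{negligible} if their partial sums tend to zero uniformly in probability. This holds if $\sum\E|\iota_m|\to0$. It also holds if both $\sum\E|\E(\iota_m\mid\mathcal F_m)|$ and $\sum\E|\iota_m|^2$ tend to zero. By Lemma~\ref{lem:step} and \eqref{eq:delta},
\begin{equation}\label{eq:negl}
\tr F\Delta\text{ is negligible if }\|F\|_*\le C\text{ and }\av\|(F+F^\top)Gf_i\|^2\le C/n .
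\end{equation}
Here $F$ may depend on $i$. If it does not, the second condition follows from the first, and \eqref{eq:mom} gives
\begin{equation}\label{eq:frob}
\E(|\tr F\Delta|^2\mid\mathcal F_m)\le Cn^{-2}\{\|F\|_F^2+\|F\|_*^2(\delta_m^2+n^{-1})\}.
\end{equation}
Applying this row by row shows that $\E(\|R\Delta w\|^2\mid\mathcal F_m)\le Cn^{-2}\|R\|_F^2$ for $\mathcal F_m$-measurable $R$ and $w\in\mathcal V$. By \eqref{eq:wood}, we also have $\|\Delta\|_F\le C$ and $\|\Delta w\|\le C(|G_{iw}|+|G_{\xi w}|+n^{-1})$.

In $h^\top g_c$ and $h'^\top g_c$, updating $h$ or $h'$ gives a centred increment with second moment $O(n^{-2})$. Updating $G$ then gives an increment covered by \eqref{eq:negl}. The quantities $h^\top h$ and $h^\top h'$ are sample means, so they stay close to their initial values.

Now expand by multilinearity the increment of any cumulant in $\Gamma^{(m)}$, or of any cumulant in $\Theta^{(m)}$ together with its factor $n^{-1/2}$. By \eqref{eq:cum}, there are four kinds of terms.
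\begin{itemize}
\item Terms containing one $\Delta$ are covered by \eqref{eq:negl}.
\item A term with $\Delta$ in just two vector slots has the form $(\Delta w)^\top R\Delta'w'$ with $\|R\|_F\le C$. Its absolute mean is $O(n^{-1/2}n^{-1})$.
\item A term with $\Delta$ in the matrix slot and in one vector slot has the form $\sum_a(\Delta w)_a\tr F_a\Delta$, with $\|F_a\|_F\le Cn^{-1/2}$ and hence $\|F_a\|_*\le C$. By \eqref{eq:frob}, $\sum_a\E|\tr F_a\Delta|^2\le Cn^{-2}$, so the absolute mean is again $O(n^{-3/2})$.
\item The remaining terms are bounded by sums of terms $C\|\Delta w\|^3+Cn^{-1/2}\|\Delta w\|^2$. They are negligible by \eqref{eq:deloc}.
\end{itemize}
So all the cumulant terms in $\Theta^{(m)}$ and $\Gamma^{(m)}$ stay within $o_{\PP}(1)$ of their initial values.

\emph{Step 3: products of two resolvents.} Apart from the omitted diagonal terms and a factor $1+O(1/n)$, each entry of $r_{cd}$ or $\Pi$ has the form $\tr RGTG'$. Here $T\in\{T_1,T_2\}$, and $R$ is $w'w^\top$, $T_1/n$ or $T_2/n$.

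First remove $i$ from $I_m$, keeping $G$ and $G'$ fixed. The normalisations make this increment centred. Its size is $O(1/n)$ for $\Pi$ and $O(\varpi)$ for $r_{cd}$, where
\[
\varpi=n^{-1}+|G_{iw}|^2+|G'_{iw'}|^2 .
\]
We have $\av\varpi\le C/n$, and $\sum_m\E\varpi^2\to0$ by \eqref{eq:deloc}. So this increment is negligible.

Then update $G$ and $G'$. The two terms that are linear in $\Delta$ or $\Delta'$ satisfy \eqref{eq:negl}. Indeed, either $\|F\|\le C/n$, or $F$ has rank one and its dependence on $i$ changes $\|(F+F^\top)Gf_i\|$ by $O(\varpi^{1/2})$. The diagonal terms omitted from $\Pi_{11}$ have negligible increments too. Their linear part has $\|F\|\le C/n$, and their quadratic part has absolute mean $O(n^{-2})$ by \eqref{eq:frob}.

This leaves $\tr R\Delta T\Delta'$. Let $U=(f_i,\xi)$. On $\mathcal E_m$, \eqref{eq:wood} gives, in operator norm,
\[
\Delta=-GU\mathsf NU^\top G+O(1/n),\qquad\mathsf N=\begin{pmatrix}0&1\\1&-M_{ii}\end{pmatrix}+O(\varepsilon+|\psi-M_{ii}|).
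\]
The $O(1/n)$ terms contribute an absolute mean of $O(n^{-3/2})$. What remains is
\[
\tr\bigl\{\mathsf N\,(U^\top GTG'U)\,\mathsf N'\,(U^\top G'RGU)\bigr\}\one_{\mathcal E_m}.
\]
The first bracket is bounded on $\mathcal E_m$. By (A2), it is within $O(n^{-1/2})$ of $\diag((GTG')_{ii},\la GTG'\ra)$ in conditional $L^2$. The second bracket has conditional $L^2$ norm $O(\varpi)$ and mean $\diag((G'RG)_{ii},\la G'RG\ra)$. Hence the centred part of the trace is negligible, and its $\E_i$-mean is
\[
(G'RG)_{ii}\la GTG'\ra+\la G'RG\ra(GTG')_{ii}+M_{ii}M'_{ii}\la G'RG\ra\la GTG'\ra,
\]
with an error $O(\varpi\{n^{-1/2}+|G_{ii}-M_{ii}|+|G'_{ii}-M'_{ii}|\})$. This error is negligible by Cauchy--Schwarz and \eqref{eq:delta}.

The factors $\la GTG'\ra$ and $n\la G'RG\ra$ depend on $i$ only through terms of order $1/n$. Averaging over $i$ therefore shows that, up to negligible terms, the increments of $r_{cd}$ and $\Pi$ are $n^{-1}\Pi Zr_{cd}$ and $n^{-1}\Pi Z\Pi$. These processes are bounded. In the time $t=1-m/n\le1-\epsilon$, they thus converge uniformly in probability to the unique solution of
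\[
\dot\Pi_t=\Pi_tZ\Pi_t,\qquad\dot r_t=\Pi_tZr_t,
\]
and this solution is bounded.

The matrix $\Pi_t(I-tZ\Pi_0)-\Pi_0$ solves a homogeneous linear equation and starts at zero, so it vanishes. Hence $I-tZ\Pi_0$ has inverse $I+tZ\Pi_t$, and $r_t=(I-t\Pi_0Z)^{-1}r_0$. For two such vectors $r,\tilde r$, differentiation and the symmetry of $\Pi_0$ verify that
\[
\int_0^tr_u^\top Z\tilde r_u\,du=t\,r_0^\top(Z^{-1}-t\Pi_0)^{-1}\tilde r_0 .
\]
As $t\to1$ this tends to $r_0^\top Q\tilde r_0$, because $Q$ is bounded by the proof of Lemma~\ref{lem:det}.

The sums of \eqref{eq:cmean} and \eqref{eq:cvar} therefore approach $\Theta_j$ and $\Gamma_{jl}$ as $n\to\infty$ and then $\epsilon\to0$. With \eqref{eq:lyap}, the martingale central limit theorem \cite[Corollary 3.1]{HH} and the Cram\'er--Wold device complete the proof.
\end{proof}

\subsubsection*{Completion of the proof}

Since $\|H\|=O_{\PP}(1)$ and the statement does not depend on $L$, we may work on the event $\|H\|\le L-2$ and let $L\to\infty$ last. In case (ii), we also work on the separation event.

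Let $\hat k(\tau)$ be the number of eigenvalues of $H$ above $\tau$. Let $\varsigma_j$ be the signed measure with Stieltjes transform $\Phi_j$. The positive eigenvalues of $H$ are the singular values of $Y/\sqrt n$, and their eigenvectors are the stacked singular vectors divided by $\sqrt2$. Block inversion in \eqref{eq:mde} gives $M_{u_jv_j}=a_j^\top B\{B^\top S_XB-(z+\alpha)(zI+\beta\Sigma_e)\}^{-1}b_j$. Therefore
\begin{equation}\label{eq:stat}
\sqrt n\,a_j^\top\{\hat B\hat W_{\hat k(\tau)}-BW(\tau)\}b_j=2\int_{(\tau,\infty)}x\,\varsigma_j(dx).
\end{equation}

\emph{Step 1: away from the spectrum.} Let $\Phi$ be one of the $\Phi_j$, or $\Lambda^{-4}\tr(G-M)$. Always $|\Phi|\le Cn/|\eta|$. For $|\eta|\ge1/\log n$, Lemmas~\ref{lem:det}(b) and~\ref{lem:local} and Jensen's inequality give $\E\log_+|\Phi|\le C+C\bigl|\log|\eta|\bigr|$.

Take a circle of fixed radius that is centred on the real axis or stays away from it. Its arcs with $|\eta|<1/\log n$ have length $O(1/\log n)$, so the integral of $\E\log_+|\Phi|$ over it is bounded. If $\Phi$ is analytic in the disc, then $\log_+|\Phi|$ is subharmonic. Hence $\Phi$ and its derivative are uniformly $O_{\PP}(1)$ on any smaller concentric disc.

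In case (ii), a bounded number of such discs cover $\mathcal C$. Moreover $\hat k(\tau)=k$, and \eqref{eq:stat} equals $(\pi\ii)^{-1}\oint z\Phi_j\,dz$. Approximating by Riemann sums and applying Lemma~\ref{lem:clt} proves the theorem in this case.

In case (i), the same argument applies to the integral over $\mathcal C(\eta_0)=\mathcal C\setminus\{\tau+\ii\eta:|\eta|<\eta_0\}$, for any fixed dyadic $\eta_0<1$. By Lemma~\ref{lem:det}(c), the resulting mean and covariance are within $O(\sqrt{\eta_0})$ of $\mu$ and $\Omega$.

\emph{Step 2: crossing the bulk.} Suppose only that $\tau$ satisfies \eqref{eq:dens}, and let $\eta_*$ be the smallest power of two exceeding $n^{-2/3}$. On each dyadic interval $[t,2t]\subset[\eta_*,1]$, use Gauss--Legendre quadrature with $\lceil C\log n\rceil$ nodes. The weights are positive and sum to $t$. The function $\eta\mapsto\Phi(\tau+\ii\eta)$ is analytic and $O(n^2)$ in the disc of radius $t$ about $3t/2$. By Taylor approximation, the quadrature error for $\Phi$ or $z\Phi$ is therefore $O(1/n)$ deterministically.

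There are $O(\log^2n)$ nodes, so with probability tending to one the events of Lemma~\ref{lem:local} hold at all of them, with constant $\rho$. On this event, the integral of $z\Phi_j$ over $\eta_*\le|\eta|\le\eta_0$ has absolute mean at most
\[
C\sum_{t\le\eta_0\text{ dyadic}}t\cdot t^{-1/2}+o(1)\le C\sqrt{\eta_0}+o(1).
\]
Together with Step 1, the quadrature also shows that $\int_{\mathcal C(\eta_*)}\tr(G-M)\,dz=O_{\PP}(\Lambda^4\log n)$.

At the nodes, $\Im G_{ww}$ for $w\in\mathcal V$ and $n^{-1}\Im\tr G$ are bounded, as are their counterparts for $M$. So each of the corresponding spectral measures $\upsilon$ satisfies
\begin{equation}\label{eq:mass}
\upsilon([\tau-t,\tau+t])\le Ct\qquad(t\ge\eta_*).
\end{equation}
Integrating explicitly over the omitted segment gives, for $|x|\le L-2$ and $a\in\{0,1\}$,
\[
\Bigl|x^a\one_{x>\tau}-\frac1{2\pi\ii}\int_{\mathcal C(\eta_*)}\frac{z^a\,dz}{x-z}\Bigr|\le\frac{C\eta_*}{\eta_*+|x-\tau|}.
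\]
By \eqref{eq:mass}, the right side has $\upsilon$-integral $O(\eta_*\log n)$. By Cauchy--Schwarz, $|\varsigma_j|$ is at most $\sqrt n$ times a sum of such measures. So \eqref{eq:stat} differs from $(\pi\ii)^{-1}\int_{\mathcal C(\eta_*)}z\Phi_j\,dz$ by $O(n^{-1/6}\log n)$. Letting $n\to\infty$ and then $\eta_0\to0$ proves the normal approximation for \eqref{eq:stat}. Taking $a=0$ gives
\begin{equation}\label{eq:count}
\hat k(\tau)=\nu((\tau,\infty))+O_{\PP}(n^{1/3}\log n).
\end{equation}

\emph{Step 3: from the threshold to the rank.} We use a covering bound. For an interval $I_0$ and $t,\lambda'>0$,
\begin{equation}\label{eq:cover}
\nu\bigl\{x\in I_0:\ \nu(I)<\lambda'n|I|\text{ for some closed }I\ni x\text{ with }|I|\le t\bigr\}\le2\lambda'n(|I_0|+4t).
\end{equation}
To see this, enlarge each such $I$ to an open interval of length at most $2t$ satisfying the same inequality. Every compact subset of their union has a finite subcover in which no point is covered more than twice.

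Take $t=n^{-3/5}$, $I_0=[\tau,\tau+t]$ and $\lambda'=\lambda/40$. The set in \eqref{eq:cover} has mass at most $\lambda nt/4$, while $\nu(I_0)\ge\lambda nt$. So some $\tau_+\in I_0$ lies outside that set and has $\nu([\tau,\tau_+])\ge\lambda nt/2$. This point satisfies \eqref{eq:dens}, by its choice when $\eta\le t$ and by Definition~\ref{def:bulk} when $\eta>t$. Choose $\tau_-\in[\tau-t,\tau]$ in the same way.

Since $nt=n^{2/5}$, applying \eqref{eq:count} at $\tau_\pm$ gives $\hat k(\tau_+)<k<\hat k(\tau_-)$ with probability tending to one. The singular values with indices between $k$ and $\hat k(\tau)$ then lie in $[\tau-t,\tau+t]$. By \eqref{eq:mass} and Cauchy--Schwarz,
\[
\sqrt n\,|a_j^\top\hat B(\hat W_k-\hat W_{\hat k(\tau)})b_j|\le C\sqrt n\,t\to0 .
\]
This proves case (i).\qed

\subsection{Proof of Proposition \ref{prop:ranks}}

(a) By Lemma~\ref{lem:det}(a) and \eqref{eq:cover} with $t=1$, the points that are not $\lambda$-bulk points have $\nu$-mass at most $C\lambda n$. The sets $\{\tau>0:k-1<\nu((\tau,\infty))\le k\}$ are disjoint and have $\nu$-mass one. If $k$ is not a $\lambda$-bulk rank, its set contains no $\lambda$-bulk point. This proves (a).

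(b) Choose $\lambda$ small, so that in particular no $d_j^{1/2}$ lies in $[\tau-2\lambda,\tau+2\lambda]$. For $|\Re z-\tau|\le\lambda$ and $0<\eta\le1$, we have $\|z(\Sigma_y-z^2)^{-1}\|\le C_1$ for some $C_1\ge1$. The lower diagonal block of $M$ is
\[
M_2=\{B^\top S_XB/(z+\alpha)-zI-\beta\Sigma_e\}^{-1}.
\]
If $\|M_2\|\le3C_1$, then $\alpha$ and $\beta+1/z$ are $O(q/n)$ by \eqref{eq:blocks}, and so $\|M_2\|\le2C_1$. By continuity from $\eta=1$, this bound holds throughout the region. Taking imaginary parts gives $\|\Im M_2\|\le C\eta+C(q/n)\|\Im M_2\|$, so $\nu([\tau-\lambda,\tau+\lambda])=0$. The estimates on $\alpha$ and $\beta$ hold on all of $\mathcal C$. With $\alpha=0$ and $\beta=-1/z$, the integral \eqref{eq:W} equals $W_k$, so $\|W(\tau)-W_k\|=O(q/n)$.

By Weyl's inequality, it remains to show that $\|S_Y-\Sigma_y\|=o_{\PP}(1)$. The result of \cite{SV} gives $\|n^{-1}E^\top E-\Sigma_e\|=o_{\PP}(1)$. For the cross term, it suffices to bound $n^{-1}\sum_i(XBa)_i\,e_i^\top b$ for $a,b$ in a $1/4$-net of the unit sphere with at most $9^q$ points.

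Let $c_i$ be $e_i^\top b$ clipped to $[-T,T]$. Since $q=o(n)$, Hoeffding's inequality shows that $n^{-1}\sum_i(XBa)_i(c_i-\E c_i)$ and $n^{-1}\sum_i(c_i^2-\E c_i^2)$ are $o_{\PP}(1)$ uniformly on the net. Also $|\E c_i|\le C/T$, and
\[
n^{-1}\sum_i(e_i^\top b-c_i)^2\le n^{-1}\sum_i\{(e_i^\top b)^2-c_i^2\}\le CT^{-2}+o_{\PP}(1).
\]
By Cauchy--Schwarz, the cross term is at most $C/T+o_{\PP}(1)$. Letting $T\to\infty$ finishes the proof.\qed

\subsection{Proof of Proposition \ref{prop:fixed}}

We have $\hat B-B=n^{-1}\sum_iS_X^{-1}x_ie_i^\top$ and
\[
S_Y-\Sigma_y=n^{-1}\sum_i(B^\top x_ie_i^\top+e_ix_i^\top B+e_ie_i^\top-\Sigma_e).
\]
Both are $O_{\PP}(n^{-1/2})$. Expanding the resolvent of $S_Y$ on a contour around $d_1,\dots,d_k$ gives $\hat W_k-W_k=\mathcal L(S_Y-\Sigma_y)+O_{\PP}(n^{-1})$. Substituting into
\[
\tilde B-BW_k=(\hat B-B)W_k+B(\hat W_k-W_k)+(\hat B-B)(\hat W_k-W_k)
\]
gives the stated expansion. The summands are independent and centred. They satisfy Lindeberg's condition, because $\E\|e_1\|^4<\infty$ and $\max_i\|x_i\|^2=o(n)$. Their total covariance depends on the design only through $S_X$ and $n^{-1}\sum_ix_i$. It therefore converges when the design is centred, as in \cite{TGNR}, or more generally when its mean converges; otherwise the limit in the proposition is taken along subsequences on which the mean converges.\qed

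\end{document}
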